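# Federated Offline Reinforcement Learning: The Price of Not Knowing Whom to Ask

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated offline reinforcement learning (RL), $M$ agents can learn a near-optimal policy once their datasets jointly cover it. Existing algorithms fix each agent's share of the data in advance. Their total cost is therefore governed by the coverage of the *average* agent, which worsens whenever an irrelevant agent joins. We let the server choose whose episodes are read, and compare it with a server that is told the *best* mixture of agents.

Consider a tabular Markov decision process with $S$ states, $A$ actions and horizon $H$. If the best mixture has single-policy concentrability $C$, the informed server needs about $H^3SC/\varepsilon^2$ episodes to find an $\varepsilon$-optimal policy. We show that the minimax cost without this information is
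$$
\widetilde\Theta\left(\min\{M,A\}\,\frac{H^3SC}{\varepsilon^2}+\frac{MH^2C}{\varepsilon}\right).
$$
Up to $A$ agents, equal shares are optimal, even if a single agent is known to suffice. Beyond $A$ agents the leading term stops growing, and each further agent costs an amount independent of $S$ and $A$. For the clipped concentrability coefficient, the threshold moves from $A$ to $SA$. One algorithm attains both rates in $H+O(\log M)$ communication rounds, without knowing $C$ or the behavior policies.

## 1 Introduction

Offline RL learns a policy from episodes collected by some other policy. With pessimism, the data need only cover the state-action pairs that an optimal policy visits (Rashidinejad et al., 2021; Xie et al., 2021; Li et al., 2024a). Woo et al. (2024) showed that this coverage may be spread over many agents. Their algorithm FedLCB-Q reads the same number of episodes from each agent. The total it needs is proportional to $C^\star_{\mathsf{avg}}$, the concentrability of the agents' average occupancy distribution.

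**Dilution of coverage.** Suppose that a few agents supply all the useful data. Then $C^\star_{\mathsf{avg}}$ grows linearly in $M$, and most episodes are read in vain. This matters whenever episodes have to be bought, annotated, processed or generated.

A server that knew the useful agents would read only from them. But usefulness is defined by the optimal policy, which is unknown. Average returns do not reveal it either, since an agent that performs poorly may hold the one missing piece of the optimal trajectory. We are led to ask:

> *How many episodes must be read if some mixture of the agents covers the optimal policy, but the server does not know which?*

### 1.1 Our contribution

We answer this question up to logarithmic factors in all parameters. Below, $C$ is the concentrability of the best mixture. Table 1 collects the rates.

- **An algorithm for which dilution saturates.** FedScreen repeatedly dismisses agents whose fresh episodes incur little pessimism penalty. Its leading term exceeds the cost of the informed server by a factor $\min\{M,A\}$ (Theorem 1). It applies to finite datasets of unequal sizes, and also retains the pooled-data rate in terms of $C^\star_{\mathsf{avg}}$.

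- **A matching lower bound.** Both terms of the rate are necessary for every adaptive protocol, regardless of communication (Theorem 2). The first is necessary even when the behavior policies are known and one agent covers the optimal policy alone. Shares that are fixed in advance pay the full factor $M$.

- **A cost of clipping.** With one data source, the clipped coefficient of Li et al. (2024a) gives the same minimax rate as the ordinary one. When sources must be selected, the factor $\min\{M,A\}$ becomes $\min\{M,SA\}$.

| reference | shares | episodes read in total |
|---|---|---|
| FedLCB-Q (Woo et al., 2024) | equal | $H^6SC^\star_{\mathsf{avg}}/\varepsilon^2$, as large as $MH^6SC/\varepsilon^2$ |
| VI-LCB on pooled data (Li et al., 2024a) | equal | $H^3SC^\star_{\mathsf{avg}}/\varepsilon^2$, as large as $MH^3SC/\varepsilon^2$ |
| lower bound, Theorem 2(b) | fixed | $MH^3SC/\varepsilon^2$ |
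| tight, ordinary $C$ (Corollary 1) | adaptive | $\min\{M,A\}H^3SC/\varepsilon^2+MCH^2/\varepsilon$ |
| tight, clipped $C$ (Corollary 1) | adaptive | $\min\{M,SA\}H^3SC/\varepsilon^2+MC(H^2/\varepsilon+S)$ |

*Table 1: Episodes needed for an $\varepsilon$-optimal policy, summed over agents, with logarithmic factors omitted. Multiply by $H$ to count transitions.*

### 1.2 Related work

**Offline and federated RL.** With one source, the minimax cost is $H^3SC/\varepsilon^2$ episodes (Xie et al., 2021; Li et al., 2024a). Work on federated Q-learning studies per-agent speedup and communication when all agents contribute equally (Woo et al., 2023, 2024; Salgia and Chi, 2024). A recent preprint (arXiv:2612.08804) shows that agents without relevant coverage are harmful under local privacy, because they add noise. The cost studied here arises without privacy constraints.

**Choosing a data source.** The closest model is best-arm identification through mediators, where the learner selects one of several fixed distributions over arms (Poiani et al., 2023; Reddy et al., 2023). Those results concern bandits, are asymptotic in the confidence level, and require every arm to be reachable. Zhang et al. (2026) let a learner query chosen states of an MDP, with actions drawn by one fixed collaborator. Liu et al. (2023) select among experts that can take over in mid-episode. Our server can only request whole episodes, and only the optimal policy is assumed to be covered.

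**Techniques.** On-demand sampling is standard in collaborative PAC learning (Blum et al., 2017; Haghtalab et al., 2022), and our halving scheme follows Blum et al. Controlling occupancy-weighted inverse counts comes from optimal design and reward-agnostic exploration (Kiefer and Wolfowitz, 1960; Li et al., 2024b). Our planning step combines the $1/N$ bonus and quasi-optimism argument of Lee and Oh (2025) with the two-fold subsampling of Li et al. (2024a). We claim no novelty for that step.

The main lower bound adapts hard MDPs of Xie et al. (2021) and Domingues et al. (2021). It uses moment matching with Chebyshev polynomials (Lepski et al., 1999; Wu and Yang, 2019). That a composite hypothesis can be nearly as hard to test as to estimate is known from Juditsky and Nemirovski (2002) and Kania et al. (2025).

**Notation.** We write $[M]=\{1,\dots,M\}$, and $\Delta([M])$ for the probability simplex. The symbol $\gtrsim$ hides only universal constants, while $\widetilde O$ and $\widetilde\Theta$ also hide logarithmic factors.

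## 2 Background and problem formulation

### 2.1 Background

We consider an episodic Markov decision process (MDP) with $S$ states, $A$ actions, horizon $H$ and initial distribution $\rho$. A *triple* $x=(h,s,a)$ consists of a step, a state and an action. It has a deterministic reward $r_x\in[0,1]$ and a next-state distribution $P_x$. We write $x\in\tau$ if the episode $\tau$ visits $x$.

For a Markov policy $\pi$, let $d^\pi(x)$ be the probability of visiting $x$. The value of $\pi$ is $V_1^\pi(\rho)=\sum_x d^\pi(x)r_x$, and $V_1^\star(\rho)$ is the largest value.

### 2.2 Problem formulation: reading episodes on demand

Agent $m\in[M]$ holds $K_m\le\infty$ episodes generated by an unknown Markov behavior policy $\mu^m$. All episodes are independent. We write $d^m=d^{\mu^m}$, and $d^w=\sum_m w_md^m$ for $w\in\Delta([M])$.

A *protocol with budget $T$* repeatedly selects an agent and has its next unread episode read, at most $T$ times in total. It then outputs a policy $\widehat\pi$. Each decision may depend on all episodes read so far and on internal randomness. An episode counts toward the budget even if only its owner reads it. A protocol has *fixed shares* if the number of episodes read from each agent is deterministic.

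**Goal.** We seek the smallest budget that ensures $V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\le\varepsilon$ with high probability.

**Metric.** Let $\beta\in\{1,1/S\}$ be a clipping level. The choice $\beta=1$ gives the ordinary coefficient, and $\beta=1/S$ gives the clipped one.

**Definition 1** (coverage by a mixture). A policy $\pi$ is *$(C,\beta)$-covered by $w\in\Delta([M])$* if
$$
\min\{d^\pi(x),\beta\}\le C\,d^w(x)\qquad\text{for all }x. \tag{1}
$$
The class $\mathfrak I_\beta(C)$ consists of all MDPs and behavior policies for which some deterministic optimal policy is $(C,\beta)$-covered by some $w$.

The coefficient $C^\star_{\mathsf{avg}}$ of Woo et al. (2024) is the smallest $C$ in (1) for the optimal policy, with $\beta=1/S$ and uniform $w$. On $\mathfrak I_\beta(C)$ it is at most $MC$, and it can be of this order.

## 3 Proposed algorithm and theoretical guarantees

### 3.1 Algorithm description

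FedScreen takes as input $T$, $\varepsilon\in(0,H]$, $\delta\in(0,1)$ and the sizes $K_m$. It sets
$$
J=\lfloor\log_2M\rfloor+1,\qquad \zeta=\log\frac{9JMHSA}{\delta},\qquad \lambda=\frac{32H^2\zeta}{\varepsilon},\qquad \kappa_m=\Big\lfloor\frac{K_m}{3J}\Big\rfloor .
$$

**Screening.** Start with $\mathcal U_1=[M]$ and $N_0\equiv0$. While $\mathcal U_j\neq\emptyset$, let $k_j=\lfloor T/(3J|\mathcal U_j|)\rfloor$ and run phase $j$.

1. **Counting.** Each $m\in\mathcal U_j$ reads $k_j^m=\min\{k_j,\kappa_m\}$ new episodes and reports its visit counts. Let $n_j(x)$ be their sum over agents. The server sets $N_j=\max\{N_{j-1},n_j\}$ and broadcasts the penalty
$$b_j(x)=\min\{H,\ \lambda/N_j(x)\},\qquad\text{where }\lambda/0=\infty .$$

2. **Scoring.** Agents with $\kappa_m<k_j$ are *exhausted* and leave. The others form $\mathcal U_j'$. Each of them reads $k_j$ further episodes and reports the averages $\widehat g^m_{j,1},\widehat g^m_{j,2}$ of the two scores
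$$f_{j,1}(\tau)=\sum_{x\in\tau}b_j(x),\qquad f_{j,2}(\tau)=\min\{f_{j,1}(\tau),\varepsilon\}.$$

3. **Dismissal.** An agent $m\in\mathcal U_j'$ is *dismissed* if
$$\widehat g^m_{j,i}\le\frac{4}{|\mathcal U_j|}\sum_{m'\in\mathcal U_j'}\widehat g^{m'}_{j,i}\qquad\text{for both }i=1,2. \tag{2}$$
The remaining agents of $\mathcal U_j'$ form $\mathcal U_{j+1}$.

Let $N,b,f_1,f_2$ denote the quantities of the last phase, and put $k_j^m=0$ for $m\notin\mathcal U_j$.

**Planning.** Every agent $m$ reads $\sum_jk_j^m$ new episodes. For each $x$ with $b(x)<H$, keep the first $n(x)=\lceil N(x)/8\rceil$ transitions from $x$ in this batch, ordered by agent and then by episode. If there are too few, abort and output any policy.

Let $\widehat P_x$ be the empirical distribution of the kept transitions. Starting from $\widehat V_{H+1}=0$, compute for $h=H,\dots,1$ and $x=(h,s,a)$
$$
\widehat Q(x)=\begin{cases}\max\{0,\ r_x+\widehat P_x\widehat V_{h+1}-b(x)\}&\text{if }b(x)<H,\\ 0&\text{if }b(x)=H,\end{cases}
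\qquad \widehat V_h(s)=\max_a\widehat Q(h,s,a).
$$
Output a policy $\widehat\pi$ that is greedy for $\widehat Q$.

### 3.2 Choices of key parameters

**Phases and budget.** For each $i$, fewer than $|\mathcal U_j|/4$ agents can violate (2). Hence $|\mathcal U_{j+1}|<|\mathcal U_j|/2$, and there are at most $J$ phases. At most $3\sum_j|\mathcal U_j|k_j\le T$ episodes are read, of which at most $3J\kappa_m\le K_m$ belong to agent $m$.

**Penalty.** Because the penalty is proportional to $1/N$, its sum over the counted episodes of a phase is at most $\lambda HSA$, however many agents there are. Since it depends only on counts, screening never looks at rewards.

**Two scores.** The first score measures the penalty an agent could still remove. The second is needed under clipping, where the optimal policy may visit a triple constantly while the agents visit it rarely. Truncation at $\varepsilon$ allows such triples to be detected with $\widetilde O(C/\beta)$ episodes per agent.

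### 3.3 Theoretical guarantees

**Theorem 1.** *There is a universal constant $c$ such that the following holds. Suppose $T\ge3JM$ and $K_m\ge3J$ for all $m$. With probability at least $1-\delta$, the output of FedScreen satisfies*
$$V_1^\pi(\rho)-V_1^{\widehat\pi}(\rho)\le\varepsilon$$
*simultaneously for every deterministic policy $\pi$ that is $(C,\beta)$-covered by some $w$ with*
$$
K_m\ge w_mT_\star\ \text{ for all }m,\qquad\text{where}\quad T_\star=cJ^2\zeta\,\frac{H^3SC}{\varepsilon^2}, \tag{3}
$$
*and with at least one of*
$$
\text{(i)}\ \ T\ge M\|w\|_\infty T_\star,\qquad\quad
\text{(ii)}\ \ T\ge\frac A\beta\,T_\star+cJ\zeta\,MC\Big(\frac{H^2}{\varepsilon}+\frac1\beta\Big).
$$

Up to logarithmic factors, (3) asks only that the agents hold the episodes that the informed server would read. Taking $w$ uniform in (i) recovers the pooled rate $\widetilde O(H^3SC^\star_{\mathsf{avg}}/\varepsilon^2)$.

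For the converse, let $L=\lceil\log_2(SH)\rceil+2$. We allow unlimited datasets, which only helps the protocol.

**Theorem 2.** *Let $M,S,A,H\ge256$, $C\ge6$ and $0<\varepsilon\le H/(10^3L^2)$. If $\beta=1/S$, assume also $H\ge4\log_2S$. Suppose a protocol with budget $T$ returns an $\varepsilon$-optimal policy with probability at least $3/4$ on every instance in $\mathfrak I_\beta(C)$.*

*(a) Then*
$$
T\gtrsim\min\Big\{M,\frac A\beta\Big\}\frac{H^3SC}{L^3\varepsilon^2}+MC\Big(\frac{H^2}{\varepsilon}+\frac1\beta\Big).
$$

*(b) If the protocol has fixed shares, then $T\gtrsim MH^3SC/(L^3\varepsilon^2)$.*

Using (i) when $M\le A/\beta$ and (ii) otherwise gives the minimax rate.

**Corollary 1.** *Under the conditions of Theorem 2, the smallest budget that achieves success probability $3/4$ on $\mathfrak I_\beta(C)$ is*
$$
\widetilde\Theta\left(\min\Big\{M,\frac A\beta\Big\}\frac{H^3SC}{\varepsilon^2}+MC\Big(\frac{H^2}{\varepsilon}+\frac1\beta\Big)\right).
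$$

We draw out four consequences.

**Assessing an agent costs as much as learning from it.** If one agent were an expert, comparing returns would find a near-optimal agent with $\widetilde O(MH^2/\varepsilon^2)$ episodes. One might therefore expect the costs of selection and learning to add. Under constant concentrability they multiply, as long as $M\le A/\beta$.

**Large federations benefit from adaptivity.** For $\beta=1$ and $M>A$, FedScreen improves on every protocol with fixed shares by a factor $\min\{M/A,\ HS/\varepsilon\}$, up to logarithms. Letting the shares depend on rewards gives no further polynomial gain in the worst case.

**Clipping changes the rate.** Under clipping, the optimal policy may concentrate on any one of about $SA$ state-action pairs. Each pair may belong to a different agent, which visits it with probability about $1/(SC)$. The informed server examines one such agent, while the uninformed server must examine most of them.

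**Communication.** Each phase takes two rounds. Planning takes one round for counts and rewards, followed by $H$ rounds in which each agent sends $SA$ sums of $\widehat V_{h+1}$ over its kept transitions. The total is at most $H+2J+1$ rounds and $O(JHSA)$ numbers per agent. No episodes or transition tables are sent.

## 4 Analysis

We state the supporting lemmas here and prove them in the appendices.

### 4.1 Basic facts

Let $W_j(x)=\sum_mk_j^md^m(x)$ be the conditional mean of $n_j(x)$. Let $R_1=H^2$ and $R_2=\varepsilon$ be the ranges of the two scores.

**Lemma 1** (screening). *With probability at least $1-2\delta/3$, the following hold.*

*(a) For all $j$ and $x$, we have $W_j(x)b(x)\le3\lambda$ and $N(x)\le2\sum_{j'}W_{j'}(x)+\zeta$.*

*(b) For every dismissed agent $m$ and $i=1,2$,*
$$
\mathbb E_{\tau\sim\mu^m}[f_i(\tau)]\le\Lambda_i:=\frac{6J}{T}\big(48\lambda HSA+10MR_i\zeta\big).
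$$

**Lemma 2** (planning). *Condition on a screening outcome that satisfies Lemma 1(a). With probability at least $1-\delta/3$, planning does not abort and every policy $\pi$ satisfies*
$$
V_1^\pi(\rho)-V_1^{\widehat\pi}(\rho)\le\frac\varepsilon2+2\sum_xd^\pi(x)b(x).
$$

### 4.2 Proof of Theorem 1

Work on the events of Lemmas 1 and 2, which do not depend on $\pi,w,C,\beta$. It suffices to show $\sum_xd^\pi(x)b(x)\le\varepsilon/4$. We take $c=3\cdot10^5$ and use the identity $\lambda HSC=32\varepsilon T_\star/(cJ^2)$.

**Step 1: splitting the triples.** Let $\mathcal X^\pi$ be the support of $d^\pi$. It has at most $HS$ elements because $\pi$ is deterministic. Since $\beta\ge1/S$,
$$d^\pi(x)\le\big(1+Sd^\pi(x)\big)\min\{d^\pi(x),\beta\},\qquad \sum_{x\in\mathcal X^\pi}\big(1+Sd^\pi(x)\big)\le2HS.$$
By (1), every $\mathcal Y\subseteq\mathcal X^\pi$ therefore satisfies
$$
\sum_{x\in\mathcal Y}d^\pi(x)b(x)\le2HSC\max_{x\in\mathcal Y}d^w(x)b(x). \tag{4}
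$$

Each agent is eventually either exhausted or dismissed. Split $d^w=d^{\rm ex}+d^{\rm dis}$ accordingly. Let $\mathcal X_{\rm ex}$ consist of the $x\in\mathcal X^\pi$ with $d^w(x)\le2d^{\rm ex}(x)$. On the remaining set $\mathcal X_{\rm dis}$ we have $d^w\le2d^{\rm dis}$.

**Step 2: triples covered by exhausted agents.** An agent exhausted in phase $j$ contributes $\kappa_md^m$ to $W_j$. By (3), $\kappa_m\ge K_m/(6J)\ge w_mT_\star/(6J)$. Thus $d^{\rm ex}\le(6J/T_\star)\sum_jW_j$.

Lemma 1(a) gives $d^wb\le36J^2\lambda/T_\star$ on $\mathcal X_{\rm ex}$. By (4), this set contributes at most $72J^2\lambda HSC/T_\star\le\varepsilon/12$.

**Step 3: the remaining triples under (i).** A dismissed agent was not exhausted in phase 1, so it has $k_1^m=k_1\ge T/(6JM)$. Thus $d^{\rm dis}\le(6JM\|w\|_\infty/T)\,W_1$. By Lemma 1(a) and (4), the set $\mathcal X_{\rm dis}$ contributes at most
$$72JM\|w\|_\infty\lambda HSC/T\le\varepsilon/12 .$$

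**Step 4: the remaining triples under (ii).** Condition (ii) gives
$$
\max\Big\{2C\Lambda_1,\ \frac{2C\Lambda_2}{\beta}\Big\}\le\frac{(12\cdot48\cdot32+120)\,\varepsilon}{c}\le\frac{\varepsilon}{12}. \tag{5}
$$
If $x\in\mathcal X_{\rm dis}$ and $d^\pi(x)\le\beta$, then $d^\pi(x)\le2Cd^{\rm dis}(x)$. Since $\mathbb E_{\tau\sim\mu^m}[f_1]=\sum_xd^m(x)b(x)$, Lemma 1(b) shows that these triples contribute at most $2C\Lambda_1\le\varepsilon/12$.

Let $\mathcal Y$ be the rest of $\mathcal X_{\rm dis}$, so that $d^{\rm dis}\ge\beta/(2C)$ on $\mathcal Y$. Its contribution is at most $\Sigma=\sum_{x\in\mathcal Y}b(x)$. Assume $\Sigma>0$ and put $t=\min\{1,\varepsilon/\Sigma\}$. Every episode satisfies
$$t\sum_{x\in\tau\cap\mathcal Y}b(x)\le\min\{f_1(\tau),\varepsilon\}=f_2(\tau).$$
Take expectations under $\mu^m$ and sum over the dismissed agents with weights $w_m$. This yields $t\Sigma\beta/(2C)\le\Lambda_2$. By (5), $\min\{\Sigma,\varepsilon\}=t\Sigma\le\varepsilon/12$, so $\Sigma\le\varepsilon/12$.

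Under either condition, the total is at most $\varepsilon/4$. ∎

### 4.3 Proof of Theorem 2

The two terms come from different instances. In both lemmas, the parameters and the protocol are as in Theorem 2.

**Lemma 3** (indistinguishable candidates). *Let $G=2^D$ and $S_0$ be positive integers with $GS_0\le S-2$ and $D+1\le H/2$. Designate any $M'$ agents as candidates, where $128\le M'\le\min\{M,G(A-1)\}$. If the protocol never reads more than $T'$ episodes from the candidates in total, then*
$$T'\gtrsim M'\max\{S_0,1/\beta\}\,\frac{H^3C}{L^3\varepsilon^2}.$$

**Lemma 4** (a rarely informative agent). *We have $T\gtrsim MC\max\{H^2/\varepsilon,\,1/\beta\}$.*

For (a), apply Lemma 3 with $T'=T$ and the largest admissible $M'$. If $\beta=1$, take $G=1$ and $S_0=S-2$. If $\beta=1/S$, take $S_0=1$ and let $G$ be the largest power of two not exceeding $S-2$. In both cases $M'\gtrsim\min\{M,A/\beta\}$ and $\max\{S_0,1/\beta\}\gtrsim S$. This gives the first term, and Lemma 4 gives the second.

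For (b), take $G=1$ and $S_0=S-2$. Let the candidates be the $128$ agents with the smallest shares. Lemma 3 then applies with $T'=128T/M$. ∎

## 5 Discussions

Not knowing which agents cover the optimal policy multiplies the cost of offline learning by $\min\{M,A\}$, or by $\min\{M,SA\}$ under clipping. It also adds a lower-order cost for each agent. Several questions remain.

- *Logarithmic factors.* Our bounds differ by polylogarithmic factors. It is open whether reward-dependent screening can save some of them.
- *Boundary regimes.* Theorem 1 holds for all $C$ and all $\varepsilon\le H$. Theorem 2 leaves out $C<6$ and accuracies within a squared logarithm of $H$.
- *Particular federations.* The factor $\min\{M,A\}$ is a worst case. A finer result would replace it by a measure of how much the given behavior policies overlap.

## A Technical lemmas

**Bernstein's inequality.** Consider $n$ i.i.d. variables in $[0,H]$ with variance $v$. With probability at least $1-2e^{-\zeta}$, their average is within $\sqrt{2v\zeta/n}+H\zeta/n$ of its mean.

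**Lemma 5.** *Let $Z$ be a sum of independent variables in $[0,1]$. Each of the inequalities $Z\le2\mathbb EZ+\zeta$ and $\mathbb EZ\le2Z+2\zeta$ fails with probability at most $e^{-\zeta}$.*

*Proof.* On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Hence $\mathbb Ee^Z\le e^{2\mathbb EZ}$ and $\mathbb Ee^{-Z}\le e^{-\mathbb EZ/2}$. Apply Markov's inequality. ∎

**Lemma 6.** *Let $\eta=1/L^2$. There are finitely supported probability measures $\nu_0$ on $[-1,0]$ and $\nu_1$ on $[-1,0]\cup\{\eta\}$ whose first $L$ moments agree, with $\nu_1(\{\eta\})\ge2/5$.*

*Proof.* Let $t_j=(\cos(j\pi/L)-1)/2$ for $0\le j\le L$, and let $\ell_j=\prod_{i\ne j}\frac{\eta-t_i}{t_j-t_i}$. The sign of $\ell_j$ is $(-1)^j$. Lagrange interpolation gives $p(\eta)=\sum_j\ell_jp(t_j)$ for every polynomial $p$ of degree at most $L$.

Taking $p=1$ gives $\sum_j\ell_j=1$. Taking $p(t)$ to be the degree-$L$ Chebyshev polynomial evaluated at $1+2t$ gives
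$$\sum_j|\ell_j|=\cosh\big(2L\operatorname{arcsinh}(1/L)\big)\le\cosh2<4 .$$
Let $\ell_j^\pm$ be the positive and negative parts of $\ell_j$. Then $z=\sum_j\ell_j^+=1+\sum_j\ell_j^-$ is less than $5/2$. Take $\nu_0=z^{-1}\sum_j\ell_j^+\delta_{t_j}$ and $\nu_1=z^{-1}\big(\delta_\eta+\sum_j\ell_j^-\delta_{t_j}\big)$. ∎

## B Proofs for main results

### B.1 Proof of Lemma 1

Conditionally on the past, each batch consists of independent episodes. Let $g^m_{j,i}=\mathbb E_{\tau\sim\mu^m}[f_{j,i}(\tau)]$. Lemma 5 gives, for all $j$, $x$, $i$ and $m\in\mathcal U_j'$,
$$
n_j(x)\le2W_j(x)+\zeta,\qquad W_j(x)\le2n_j(x)+2\zeta, \tag{6}
$$
$$
\widehat g^m_{j,i}\le2g^m_{j,i}+\frac{R_i\zeta}{k_j},\qquad g^m_{j,i}\le2\widehat g^m_{j,i}+\frac{2R_i\zeta}{k_j}. \tag{7}
$$
The total failure probability is at most $(2JHSA+4JM)e^{-\zeta}\le2\delta/3$.

Since $n_jb_j\le\lambda$ and $2\zeta H\le\lambda$, (6) gives $W_jb_j\le3\lambda$. Part (a) follows, because $b\le b_j$ and $N=\max_jn_j$.

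Suppose $m$ is dismissed in phase $j$. Applying (7), then (2), then (7) again,
$$
g^m_{j,i}\le\frac{16}{|\mathcal U_j|}\sum_{m'\in\mathcal U_j'}g^{m'}_{j,i}+\frac{10R_i\zeta}{k_j}.
$$
Every $m'\in\mathcal U_j'$ has $k_j^{m'}=k_j$, and $f_{j,2}\le f_{j,1}$. Therefore
$$k_j\sum_{m'\in\mathcal U_j'}g^{m'}_{j,i}\le\sum_xW_j(x)b_j(x)\le3\lambda HSA .$$
Finally, $T\ge3JM$ implies $k_j|\mathcal U_j|\ge T/(6J)$, and hence $k_j\ge T/(6JM)$. Since $f_i\le f_{j,i}$, part (b) follows. ∎

### B.2 Proof of Lemma 2

**Enough transitions.** The number $Z(x)$ of visits to $x$ in the planning batch has mean $\sum_jW_j(x)\ge(N(x)-\zeta)/2$. By Lemma 5, $Z(x)\ge(N(x)-5\zeta)/4$ for all $x$, except with probability $HSAe^{-\zeta}$. If $b(x)<H$, then $N(x)>\lambda/H\ge32\zeta$, so $Z(x)\ge N(x)/8$. As $Z(x)$ is an integer, planning does not abort.

**One-step errors.** For each $x$, draw an independent i.i.d. sequence from $P_x$. Generate the planning episodes in order, letting each visit to $x$ use the next entry of its sequence. Define $\widehat P_x$ from the first $n(x)$ entries. This agrees with the algorithm unless it aborts, and it makes $\widehat V_{h+1}$ independent of the sequences at step $h$. By induction, $0\le\widehat V_h\le H-h+1$.

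Let $\gamma=\varepsilon/(6H^2)$ and $v_x=\mathrm{Var}_{P_x}(\widehat V_{h+1})$. By Bernstein's inequality and the AM–GM inequality, except with probability $2HSAe^{-\zeta}$, every $x$ with $b(x)<H$ satisfies
$$
\big|(\widehat P_x-P_x)\widehat V_{h+1}\big|\le\gamma v_x+\frac{\zeta}{2\gamma n(x)}+\frac{H\zeta}{n(x)}\le\gamma v_x+\frac{4H^2\zeta}{\varepsilon\, n(x)}\le\gamma v_x+b(x).
$$
The two failure probabilities sum to at most $\delta/3$. On the remaining event,
$$
r_x-\gamma v_x-2b(x)\le\widehat Q(x)-P_x\widehat V_{h+1}\le r_x+\gamma v_x. \tag{8}
$$
This also holds when $b(x)=H$, since then $\widehat Q(x)=0$ and $r_x+P_x\widehat V_{h+1}\le H$.

**Removing the variances.** Let $\phi(y)=y-\gamma y(2H-y)$ and $\psi(y)=y-\gamma y^2$. Both vanish at $0$. On $[0,H]$, their derivatives lie in $[1-2\gamma H,1]\subset(0,1]$. Moreover,
$$P_x\phi(\widehat V_{h+1})=\phi(P_x\widehat V_{h+1})+\gamma v_x,\qquad P_x\psi(\widehat V_{h+1})=\psi(P_x\widehat V_{h+1})-\gamma v_x .$$

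For $x=(h,s,\widehat\pi_h(s))$, the upper bound in (8) and the mean value theorem give $\phi(\widehat V_h(s))\le r_x+P_x\phi(\widehat V_{h+1})$. Iterating along $\widehat\pi$ and using $\phi(y)\ge y-\gamma H^2$,
$$V_1^{\widehat\pi}(\rho)\ge\widehat V_1(\rho)-\gamma H^2 .$$

For any $x=(h,s,a)$, we have $\widehat V_h(s)\ge\widehat Q(x)$. The lower bound in (8) then gives
$$\psi(\widehat V_h(s))\ge(1-2\gamma H)r_x-2b(x)+P_x\psi(\widehat V_{h+1}).$$
Iterating along $\pi$ and using $\psi(y)\le y$,
$$\widehat V_1(\rho)\ge V_1^\pi(\rho)-2\gamma H^2-2\sum_xd^\pi(x)b(x).$$
Since $3\gamma H^2=\varepsilon/2$, the two bounds prove the lemma. ∎

### B.3 Proof of Lemma 3

Set $H_0=\lfloor H/4\rfloor$ and
$$
\alpha=\frac{10^3L^2\varepsilon}{H}\le1,\qquad q=\frac{6\min\{1,S_0\beta\}}{C}\le1,\qquad
\overline K=\frac{LS_0H}{3q\alpha^2}=\frac{\max\{S_0,1/\beta\}H^3C}{18\cdot10^6L^3\varepsilon^2}.
$$
We assume $T'\le M'\overline K/8$ and derive a contradiction.

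**Step 1: the instances.** The actions are $0,\dots,A-1$. There are two absorbing states $+$ and $-$, and $G$ groups of $S_0$ states each. During the first $D+1$ steps, the group states are reused as a root and as the nodes of a binary tree. All other states are unreachable.

- The initial distribution gives mass $1/4$ to each of $+$ and $-$, and mass $1/2$ to the root.
- At the root, action $1$ *enters* and all other actions lead to $-$.
- After entering, the next $D$ actions (zero or nonzero) select a group. At step $D+2$, the state is uniform on that group.
- The $H_0$ steps starting at $D+2$ are *test steps*. A triple at a test step and a group state is a *test triple*. At such a triple $x$, the state stays put with probability $1-1/H$. It *exits* to $\pm$ with probability $(1\pm\alpha\theta_x)/(2H)$, where $\theta_x\in[-1,1]$.
- After the test steps, group states are absorbing.
- The reward is $1$ in state $+$ during the last $H_0$ steps, and $0$ otherwise. These steps come after the test steps, since $D+1\le H/2$.

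Assign to each candidate $m$ its own pair of a group $g_m$ and an action $a_m\ne0$. Let $\mathcal T_m$ be the $S_0H_0$ test triples with that group and action. These sets are disjoint. Outside their union, put $\theta_x=0$.

Candidate $m$ enters with probability $q$ and follows a fixed path to $g_m$. At test steps it plays $0$ or $a_m$ with equal probability. In all other cases it plays $0$. The other agents always play $0$.

Under $\mathbb P_0$, all coordinates of $\theta$ on $\bigcup_m\mathcal T_m$ are drawn independently from the measure $\nu_0$ of Lemma 6. Under $\mathbb P_m$, those on $\mathcal T_m$ are drawn from $\nu_1$ instead.

**Step 2: values and coverage.** The occupancy of a test triple does not depend on $\theta$. For $0\le t\le H_0$, let $p_t=\frac12(1-1/H)^t\in[3/8,1/2]$. At step $D+2+t$, any policy puts mass at most $p_t$ on all group states together, and at most $p_t/S_0$ on each one. Its value is
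$$V_1^\pi(\rho)=\frac{H_0}{4}+\frac{H_0}{2H}\sum_{x\text{ test}}d^\pi(x)(1+\alpha\theta_x).$$
Fix $\theta$ in the support of $\mathbb P_m$. Put $V_0=\frac{H_0}4+\frac{H_0}{2H}\sum_{t<H_0}p_t$ and $\omega=\frac{H_0\alpha\eta}{2H}$. Then
$$
V_1^\pi(\rho)\le V_0+\omega\sum_{x:\theta_x=\eta}d^\pi(x)\le V_0+\omega\,u_m(\pi),\qquad u_m(\pi):=\sum_{x\in\mathcal T_m}d^\pi(x). \tag{9}
$$

Let $\pi^\star$ enter, follow candidate $m$'s path, play $a_m$ where $\theta_x=\eta$, and play $0$ elsewhere. It attains the first bound in (9), with every summand as large as possible. It is therefore optimal. If $F$ is the fraction of $\mathcal T_m$ on which $\theta_x=\eta$, then
$$V_1^\star(\rho)\ge V_0+\tfrac38\,\omega H_0F. \tag{10}$$

We next bound the ratio $\min\{d^{\pi^\star},\beta\}/d^m$ on the support of $d^{\pi^\star}$.

- At the absorbing states $\pm$, we have $d^m\ge1/4$, so the ratio is at most $4$.
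- At the root and in the tree, $d^{\pi^\star}=1/2$ and $d^m=q/2$. The ratio is $\min\{1,2\beta\}/q$.
- In the group, $d^m\ge qd^{\pi^\star}/2\ge3q/(16S_0)$. The ratio is at most $\min\{2,16S_0\beta/3\}/q$.

All three are at most $C$. So the instance lies in $\mathfrak I_\beta(C)$, with $w$ concentrated on agent $m$.

**Step 3: the first $\lfloor\overline K\rfloor$ episodes of agent $m$ reveal almost nothing.** In these episodes, erase everything that follows an exit from $\mathcal T_m$, including its sign. Call the result the *skeleton*. Its law does not depend on $\theta$. The skeleton and the erased signs together determine the episodes.

The number $Y_x$ of exits from $x\in\mathcal T_m$ is binomial. Since $d^m(x)\le q/(4S_0)$,
$$\mathbb EY_x\le\frac{\overline Kq}{4S_0H}=\frac{L}{12\alpha^2}.$$
Given the skeleton, the sign vectors at different triples are independent. Under the prior $\nu_i$, the vector at $x$ has density
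$$\varphi_i(y)=\int\prod_{l=1}^{Y_x}(1+\alpha\theta y_l)\,\nu_i(\mathrm d\theta)$$
relative to the uniform law on $\{\pm1\}^{Y_x}$.

Expand $\varphi_1-\varphi_0$ in the orthonormal basis of multilinear monomials. The coefficients of degree $l\le L$ vanish by Lemma 6, and the others are at most $2\alpha^l$ in absolute value. Hence the total variation distance at $x$ is at most
$$\tfrac12\|\varphi_1-\varphi_0\|_2\le\Big(\sum_{l>L}\binom{Y_x}{l}\alpha^{2l}\Big)^{1/2}.$$
A binomial variable satisfies $\mathbb E\binom{Y_x}{l}\le(\mathbb EY_x)^l/l!$. Also $(L/12)^l/l!\le(e/12)^l\le4^{-l}$ for $l>L$. By Jensen's inequality, the expected distance at $x$ is at most $2^{-L}$.

Summing over $\mathcal T_m$, the laws of these episodes under $\mathbb P_0$ and $\mathbb P_m$ are within total variation distance $S_0H_02^{-L}\le1/16$.

**Step 4: some candidate is overlooked.** Let $T_m$ be the number of episodes read from candidate $m$, and define
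$$E_m=\{T_m\le\overline K\ \text{ and }\ u_m(\widehat\pi)\le H_0/32\}.$$
At most $M'/8$ candidates violate the first condition. Since $\sum_mu_m(\widehat\pi)\le H_0/2$, at most $16\le M'/8$ violate the second. So some candidate $m$ has $\mathbb P_0(E_m)\ge3/4$.

The event $E_m$ is determined by agent $m$'s first $\lfloor\overline K\rfloor$ episodes, the other datasets and the protocol's randomness. The last two are independent of agent $m$'s data and have the same law under $\mathbb P_0$ and $\mathbb P_m$. Step 3 therefore gives $\mathbb P_m(E_m)\ge11/16$.

Since $S_0H_0\ge64$, Hoeffding's inequality gives $\mathbb P_m(F<1/4)\le e^{-2(0.15)^2\cdot64}<1/16$. By (9), (10) and $H_0\ge H/5$, with $\mathbb P_m$-probability at least $5/8$,
$$V_1^\star(\rho)-V_1^{\widehat\pi}(\rho)\ge\frac{\omega H_0}{16}\ge\frac{H\alpha\eta}{800}>\varepsilon .$$
Thus the protocol fails with probability at least $5/8$ on some instance of $\mathfrak I_\beta(C)$, a contradiction. ∎

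### B.4 Proof of Lemma 4

Set $p=48\varepsilon/H^2$ and $q=16\min\{p,\beta\}/C$. Then $pH\le1/2$ and $q\le1$.

**The instances.** Three states are reachable: a road, a trap and an absorbing sink. Episodes start on the road. The reward is $1$ outside the sink and $0$ in it.

- At step 1, action $0$ stays on the road and all other actions lead to the sink.
- At later steps on the road, action $1$ leads to the trap. Any other action leads to the trap with probability $p$ and otherwise stays on the road.
- In the trap, a hidden action $\sigma\in\{1,2\}$ leads back to the road. All other actions lead to the sink.

The policy $\pi^\star$ that plays $0$ on the road and $\sigma$ in the trap has value $H$, so it is optimal.

Agent 1 always plays $0$. Its data do not depend on $\sigma$. An *idle* agent plays $1$ at step 1 and $0$ in the sink. In instance $(m,\sigma)$, where $m\ge2$, all agents other than $1$ and $m$ are idle.

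In each episode, agent $m$ behaves like an idle agent with probability $1-q$. Otherwise the episode is *active*. The agent then plays $0$ at step 1, plays $0$ or $1$ with equal probability on the road, and plays $\sigma$ in the trap.

**Coverage.** Give weight $1/2$ to each of agents $1$ and $m$. At every step, agent 1 is on the road with probability at least $1-pH\ge1/2$. So the coverage ratio on the road is at most $4$.

The policy $\pi^\star$ is in the trap only at steps $h\ge3$, each time with probability at most $p$. In an active episode, the probability $t_h$ of being in the trap satisfies $t_2=0$ and $t_{h+1}=\frac{1+p}{2}(1-t_h)$. Hence $t_h\le3/4$ for all $h$, and so $t_h\ge1/8$ for $h\ge3$. The coverage ratio in the trap is at most $16\min\{p,\beta\}/q=C$. Every instance $(m,\sigma)$ therefore lies in $\mathfrak I_\beta(C)$.

**No policy is good for both values of $\sigma$.** Fix a policy. Couple its episodes under the two values of $\sigma$ up to and including the first action taken off the road. The road is left by step $H'=\lfloor H/2\rfloor$ with probability at least $1-(1-p)^{H'-2}\ge pH/8$.

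On that event, at least one of the two episodes is in the sink from step $H'+1$ onward, and loses at least $H/2$. The two suboptimality gaps thus sum to at least $pH^2/16=3\varepsilon$.

**Conclusion.** Run the protocol with agents $2,\dots,M$ all idle. This run does not depend on $\sigma$. For some $\sigma$, its output fails to be $\varepsilon$-optimal with probability at least $1/2$. For some $m\ge2$, it reads at most $T/(M-1)$ episodes from agent $m$ in expectation.

Generate instance $(m,\sigma)$ by making each episode of agent $m$ active with probability $q$, independently of the idle run. The two runs coincide unless an episode read in the idle run is made active. This has probability at most $qT/(M-1)$. The protocol therefore fails on $(m,\sigma)$ with probability at least $1/2-qT/(M-1)$. Success probability $3/4$ requires
$$T\ge\frac{M-1}{4q}\gtrsim MC\max\Big\{\frac{H^2}{\varepsilon},\frac1\beta\Big\}.\qquad ∎$$
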